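\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dbar}{\bar{\Delta}}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Shat}{\widehat{\Sigma}}
\newcommand{\Ttil}{\widetilde{\Theta}}
\newcommand{\Stil}{\widetilde{\Sigma}}
\newcommand{\rmk}{\medskip\noindent\textbf{Remark:} }

\begin{document}

\title{On the sample complexity of fitting misspecified Gaussian graphical models}
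\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples are needed to fit a Gaussian graphical model whose graph may be wrong. The data come from an arbitrary nondegenerate zero-mean Gaussian distribution on $p$ variables. The estimator must return a model on one of $M$ candidate graphs, each with at most $s$ edges, whose KL divergence from the truth is within $\eps$ of the best possible. Suppose this best value, the KL separation, is at most $\Delta$, and let $\Dbar=\min\{\Delta,p\}$. For large $p$, small $\eps$, $p\le s\le\binom p2$ and $\log M\le\sqrt s$, we show that the minimax sample size for a worst-case list has order $(s+p\Dbar)/\eps+(\Dbar+\Dbar^2)\log M/\eps^2$. Maximum likelihood attains it without norm or eigenvalue constraints. In particular, a single planar graph of degree three can require order $p^2/\eps$ samples, as many as the complete graph. For each fixed $d\ge37$, fitting the best model among all graphs of degree at most $d$ requires at least order $p^{5/2}/\eps^2$ samples, compared with about $p^2/\eps^2$ for trees. This bound is tight up to a factor $\log p$ if the graphs are also required to have treewidth at most $\sqrt p$; without that restriction, our upper bound is $p^3/\eps^2$. These bounded-degree examples are ill-conditioned.
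\end{abstract}

\section{Introduction}

Sparse Gaussian graphical models are a standard way to summarize the dependence among many variables~\cite{Dem72,Lau96}. Their statistical theory mostly concerns data generated by a sparse model. In that setting, the graph can be recovered by regression or by penalized likelihood~\cite{MeiBue06,RavEtal11,FoyDrt10}, and recovery is possible with no bound on the condition number~\cite{MisEtal20,KelEtal20}. In applications, however, a sparse graph is usually an approximation, and the most one can ask for is the best model among those under consideration.

Jog and Loh~\cite{JogLoh15} studied the quality of this approximation. They proved that omitting a single edge separates the model from the truth in Kullback--Leibler (KL) divergence, by an amount depending only on the partial correlation across that edge. They deduced a sample size at which maximum likelihood, under a Frobenius norm constraint, selects the true graph from a list that contains it. Their bound concerns the best fit on a wrong graph, and leaves open how hard that fit is to find.

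We therefore ask: when all candidate graphs may be wrong, how many samples are needed to come within $\eps$ of the best fit? The answer is governed by the KL separation itself. Consider Gaussian data on $p$ variables, and a list of $M$ graphs with at most $s$ edges whose KL separation from the truth is at most $\Delta$. With $\Dbar=\min\{\Delta,p\}$, the worst-case sample complexity is of order
\begin{equation}\label{EqnRate}
\frac{s+p\Dbar}{\eps}+\frac{(\Dbar+\Dbar^2)\log M}{\eps^2}.
\end{equation}
This holds for large $p$, small $\eps$, $p\le s\le\binom p2$ and $\log M\le\sqrt s$. The upper bound is achieved by maximum likelihood, and the lower bound applies to every estimator that returns a model on a candidate graph. Thus each unit of KL separation, up to $p$, can cost as much as $p$ additional parameters, while the cost of choosing between graphs grows quadratically. We also show that searching over all graphs of degree at most a fixed $d\ge37$ requires at least order $p^{5/2}/\eps^2$ samples when the covariance is unrestricted.

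The closest earlier results concern trees. Up to logarithmic factors, learning a tree takes $p/\eps$ samples when the model is correct and $p^2/\eps^2$ samples otherwise. See Bhattacharyya et al.~\cite{BhaEtal21} for discrete variables, and Wang et al.~\cite{WanEtal24} and Gayen et al.~\cite{GayEtal24} for Gaussian variables. Our results show that bounded-degree graphs with cycles can be polynomially harder. For general graphs, Devroye et al.~\cite{DevEtal20} found the minimax rate in total variation on a known graph, and Zhou et al.~\cite{ZhoEtal11} gave risk bounds under sparsity and eigenvalue conditions. Niu et al.~\cite{NiuEtal21} studied Bayesian selection among misspecified decomposable graphs.

Several of the underlying principles are known in other settings. The asymptotic risk of misspecified maximum likelihood is given by a sandwich formula~\cite{Whi82}, which can be made nonasymptotic using self-concordance~\cite{OstBac21}. Our upper bound follows that route and controls the formula by the KL separation. Selecting one of several misspecified models leads to slow rates~\cite{JudEtal08}, and estimators confined to a model can be much worse than unrestricted ones~\cite{HazEtal14,MouGai22}. Our contribution is to determine the size of these effects in graphical models. The main new ingredient is a sparse construction that multiplies the loss of a best-subset regression problem by a factor of order $\Dbar$.

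Section~\ref{SecBackground} formulates the problem, and Section~\ref{SecMain} states the bounds that make up~\eqref{EqnRate}. Section~\ref{SecExt} treats entire classes of bounded-degree graphs and mixture estimators, and ends with an example explaining the lower bounds. All proofs are in the appendices.

\medskip\noindent\textbf{Notation:} The symbols $c$ and $C$ denote positive universal constants that may change from line to line. We write $f\precsim g$ or $g\succsim f$ if $f\le Cg$, and $f\asymp g$ if $f\precsim g\precsim f$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$, and $\langle A,B\rangle=\tr(AB)$ for symmetric matrices. Hamming distance is denoted by $d_H$.

\section{Background and problem setup}\label{SecBackground}

We observe $n$ independent samples from $q^*=N(0,\Sigma)$, where $\Sigma\succ0$ is an arbitrary $p\times p$ matrix and $p\ge2$. Let $\Shat$ be the sample covariance matrix, and let $q_\Theta=N(0,\Theta^{-1})$. For a graph $G$ on the $p$ variables, let $L(G)$ be the space of symmetric matrices supported on the diagonal and the edges of $G$, and let $\Omega(G)$ be its positive definite part. For a list $\cG$ of graphs, let $\Omega(\cG)=\bigcup_{G\in\cG}\Omega(G)$. The \emph{KL separations} of $G$ and $\cG$ are
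\[
\Delta_G=\min_{\Theta\in\Omega(G)}KL(q^*\|q_\Theta),\qquad \Delta_\cG=\min_{G\in\cG}\Delta_G .
\]

The first minimum is attained at a unique matrix $\Theta_G$. Call $\Gamma\succ0$ a \emph{completion} if it agrees with $\Sigma$ on the diagonal and on the edges of $G$. It is classical that $\Theta_G^{-1}$ is the completion of largest determinant~\cite{Dem72,GroEtal84}. Hence
\begin{equation}\label{EqnMoment}
\tr(\Sigma A)=\tr(\Theta_G^{-1}A)\quad\text{for all }A\in L(G),\qquad\text{so that }\tr(\Sigma\Theta_G)=p,
\end{equation}
and
\begin{equation}\label{EqnDual}
v_G(\Sigma):=\min_{\Theta\in\Omega(G)}\{\tr(\Sigma\Theta)-\log\det\Theta-p\}=\max_{\text{completions }\Gamma}\log\det\Gamma .
\end{equation}
We have $2\Delta_G=v_G(\Sigma)-\log\det\Sigma$, and we write $v_\cG=\min_{G\in\cG}v_G$.

An estimator is \emph{proper} if it takes values in $\Omega(\cG)$. Its error is measured by the excess divergence
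\[
\cE(\Theta)=KL(q^*\|q_\Theta)-\Delta_\cG .
\]
For $\Delta\in[0,\infty]$, let $n^*(\cG,\Delta,\eps)$ be the least $n$ for which some proper estimator has $\cE\le\eps$ with probability at least $9/10$, for every $\Sigma$ with $\Delta_\cG\le\Delta$. The estimator may be randomized and may know $\Delta$ and $\eps$. We write $n^*(\cG,\eps)$ when $\Delta=\infty$, and set $\Dbar=\min\{\Delta,p\}$ throughout.

The maximum likelihood estimator $\That$ is any minimizer of $\ell_n(\Theta)=\tr(\Shat\Theta)-\log\det\Theta$ over $\Omega(\cG)$. It exists almost surely when $n\ge p$. We let $\Ghat\in\cG$ be a graph with $\That\in\Omega(\Ghat)$.

\section{Main results and consequences}\label{SecMain}

Our first theorem is a guarantee for maximum likelihood on an arbitrary list.

\begin{theorem}\label{ThmUpper}
Let $\cG$ consist of $M\ge1$ graphs with at most $s$ edges each. Suppose $\Delta_\cG\le\Delta$ and $0<\eps\le1$. If
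\begin{equation}\label{EqnUpper}
n\ge C\left\{\frac{p+s+\log M+p\Dbar}{\eps}+\frac{(\Dbar+\Dbar^2)\log M}{\eps^2}\right\},
\end{equation}
then $\cE(\That)\le\eps$ with probability at least $9/10$.
\end{theorem}

\rmk The setting of~\cite[Corollary~2]{JogLoh15} has $\Delta=0$, and each false candidate omits a true edge. If all nonzero partial correlations have magnitude at least $\rho$, then~\cite[Theorem~2]{JogLoh15} gives $\Delta_G\ge\rho^2/2$ for each false candidate. Taking $\eps=\rho^2/4$, we see that maximum likelihood selects the true graph from $C(p+s+\log M)/\rho^2$ samples, with no norm constraint.

\medskip
The next theorem shows that no proper estimator can improve on~\eqref{EqnUpper} for all lists.

\begin{theorem}\label{ThmLower}
There are universal constants $p_0$ and $\eps_0>0$ with the following property. Let $p\ge p_0$, $p\le s\le\binom p2$, $1\le M\le e^{\sqrt s}$, $\Delta\in[0,\infty]$ and $0<\eps\le\eps_0$. Then some list $\cG$ of at most $M$ graphs, with at most $s$ edges each, satisfies
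\[
n^*(\cG,\Delta,\eps)\ge c\left\{\frac{s+p\Dbar}{\eps}+\frac{(\Dbar+\Dbar^2)\log M}{\eps^2}\right\}.
\]
If $s=p$, the graphs may be taken to be planar with maximum degree at most six. If also $M=1$, the maximum degree may be taken to be at most three.
\end{theorem}

Taking $M=1$ in the two theorems gives a statement about parameter estimation alone.

\begin{corollary}\label{CorOne}
Let $p\ge p_0$ and $0<\eps\le\eps_0$. Every graph $G$ satisfies $n^*(\{G\},\eps)\precsim p^2/\eps$. There is a planar graph $G$ of maximum degree at most three for which
\[
n^*(\{G\},0,\eps)\precsim\frac p\eps\qquad\text{and}\qquad n^*(\{G\},\eps)\asymp\frac{p^2}{\eps}.
\]
\end{corollary}

\rmk The usual reason to fix a sparse graph before fitting is to reduce the number of parameters from order $p^2$ to order $p$. Corollary~\ref{CorOne} shows that misspecification can erase the entire statistical benefit. This cannot happen for a decomposable graph. There the fit splits into regressions within cliques, so its expected excess divergence is the same under $q^*$ as under $q_{\Theta_G}$. Yet the graph underlying our lower bound, before its degrees are reduced, is obtained from a decomposable true graph by deleting \emph{one} edge.

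\section{Extensions and counterexamples}\label{SecExt}

The lists in Theorem~\ref{ThmLower} are chosen adversarially. One might hope that the class of all bounded-degree graphs behaves like the class of trees, since the two have comparable numbers of parameters and comparable log-cardinalities. This is false. Let $\cD_d$ be the class of graphs of maximum degree at most $d$, and let $\cD_{d,\tau}$ consist of those that also have treewidth at most $\tau$.

\begin{theorem}\label{ThmClass}
Let $0<\eps\le\eps_0$.

(a) Suppose every graph in $\cG$ has treewidth less than $k$, where $k\le p$. If $n\ge Cp^2k\log(ep/k)/\eps^2$, then for every $\Sigma\succ0$, we have $\cE(\That)\le\eps$ with probability at least $9/10$.

(b) For each $d\ge37$ there are $c_d>0$ and $p_d$ such that the following holds for $p\ge p_d$ and $\tau\ge d$. If $\cG\subseteq\cD_d$ contains every graph in $\cD_{d,\tau}$ that has no $K_{d+2}$ minor, then
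\[
n^*(\cG,\eps)\ge c_d\,\frac{p^2\min\{\tau,\sqrt p\}}{\eps^2}.
\]
\end{theorem}

\begin{corollary}\label{CorClass}
Fix $d\ge37$, and let $p$ be sufficiently large and $0<\eps\le\eps_0$. In (a)--(c), constants may depend on $d$.

(a) For $d\le\tau\le\sqrt p$, we have $\tau p^2/\eps^2\precsim n^*(\cD_{d,\tau},\eps)\precsim\tau p^2\log p/\eps^2$.

(b) If $\cG$ consists of the graphs in $\cD_d$ with no $K_{d+2}$ minor, then $p^{5/2}/\eps^2\precsim n^*(\cG,\eps)\precsim p^{5/2}\log p/\eps^2$.

(c) We have $p^{5/2}/\eps^2\precsim n^*(\cD_d,\eps)\precsim p^3/\eps^2$.

(d) For every $M\ge1$, the largest value of $n^*(\cG,\eps)$ over all lists of at most $M$ graphs, with any number of edges, has order $p^2/\eps+p^2\min\{\log M,p\}/\eps^2$.
\end{corollary}

\rmk An arbitrary Gaussian can be learned to KL divergence $\eps$ from $Cp^2/\eps$ samples. Even for constant $\eps$, finding its best sparse approximation is therefore polynomially harder than learning the distribution itself. The covariance matrices in our bounded-degree constructions are very ill-conditioned, and for Theorem~\ref{ThmClass}(b) some ill-conditioning is necessary. Indeed, if $\Sigma$ has unit diagonal and smallest eigenvalue $\mu$, then
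\[
|\tr((\Shat-\Sigma)\Theta)|\le\frac{d+1}{\mu}\,\max_{i,j}|\Shat(i,j)-\Sigma(i,j)|\,\tr(\Sigma\Theta)\qquad\text{for }\Theta\in\Omega(\cD_d).
\]
The proof of Theorem~\ref{ThmClass}(a) then shows that $Cd^2p^2\log p/(\mu\eps)^2$ samples suffice.

\medskip
The dependence on $\Delta$ comes from having to report a single graphical model. It disappears if mixtures are allowed. The following result applies the progressive mixture rule~\cite{Bar87,Yan00}, with a data-dependent prior that avoids eigenvalue conditions.

\begin{theorem}\label{ThmMix}
Let $\cG$ consist of $M$ graphs with at most $s$ edges each, and let $0<\eps\le1$. If $n\ge C\{(p+s)\log(p/\eps)+\log M\}/\eps$, there is an estimator $\widehat q$, taking values in mixtures of $\{q_\Theta:\Theta\in\Omega(\cG)\}$, such that $\E\,KL(q^*\|\widehat q)\le\Delta_\cG+\eps$ for every $\Sigma\succ0$.
\end{theorem}

Since proper estimators have $\cE\ge0$, Markov's inequality extends our lower bounds to this expected-value criterion. For $\cD_d$ with fixed $d\ge37$, the comparison is thus between $p\log(p/\eps)/\eps$ samples for mixtures and at least $p^{5/2}/\eps^2$ for proper estimators.

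We end this section with the example on which the lower bounds are built.

\begin{example}
Let $Y$ and $U$ be independent standard normal variables. For $i\le N$, let $Z_i=(Y+U)/2+\xi_i/\sqrt2$, with independent standard normal $\xi_i$. Let $G$ join each $Z_i$ to $Y$ and $U$, so that it omits only the true edge $YU$. In a completion with $\Gamma(Y,U)=t$, we have $\Var_\Gamma(Z_i\mid Y,U)=e^{g(t)}/2$, where
\begin{equation}\label{EqnG}
g(t)=\log\frac{1+2t}{1+t},\qquad g(t)\le\log\frac32\quad\text{and}\quad g'(t)\ge\frac16\qquad\text{for }-\frac12<t\le1 .
\end{equation}
The best completion maximizes $\log(1-t^2)+Ng(t)$, so $1-t\le6/N$. The best model thus gives $Y-U$ a variance of at most $12/N$, although its true variance is $2$. The KL separation is at most $N/4$.

Informally, this has two effects. First, suppose another variable is joined to $Y$ and $U$. The sampling error in its covariance with $Y-U$ is weighed against the fitted variance, and so costs $N/n$ instead of $1/n$. Order $p$ such variables give the term $p\Dbar/\eps$. Second, the variables $Z_i$ push $t$ toward the largest value that positive definiteness permits, and lowering that value by $\gamma$ improves the fit by order $N\gamma$. We will make that value equal to the residual standard deviation in a regression of $Y$ on predictors chosen by the graph. This gives the term $\Dbar^2\log M/\eps^2$.
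\end{example}

\section{Discussion}

The KL separation measures the approximation error of a wrong graph. We have shown that it also determines, in the range covered by Theorem~\ref{ThmLower}, the worst-case number of samples needed to attain that error. In the same range, maximum likelihood is optimal up to constants among proper estimators.

Our result for the full class $\cD_d$ falls short of a characterization, since the exponent of $p$ is only shown to lie between $5/2$ and $3$. Our construction spends order $m^2$ edges to determine the variances of $2^m$ linear forms, which is also the source of the condition $\log M\le\sqrt s$. We do not know whether fewer edges could do the same. We have not optimized the constant $37$, nor addressed computation. It would also be useful to know the analogue of~\eqref{EqnRate} under a condition number bound, and for Ising models.

\appendices

\section{Proof of Theorem~\ref{ThmUpper}}

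For symmetric $B\succ-I$, let $\Phi(B)=\tr B-\log\det(I+B)$. Applying $b-\log(1+b)\ge b^2/(2+2|b|)$ to the eigenvalues gives
\begin{equation}\label{EqnPhi}
\Phi(B)\ge\frac{\|B\|_F^2}{2(1+\|B\|_F)},\qquad\text{and hence}\qquad\|B\|_F\le2\Phi(B)+\sqrt{2\Phi(B)}\le3\Phi(B)+\frac12 .
\end{equation}
Write $\Shat=\Sigma^{1/2}(I+W)\Sigma^{1/2}$, where $W=\Xi\Xi^\top/n-I$ and $\Xi$ is a $p\times n$ standard Gaussian matrix. Since $n\ge Cp$, the event $\cA=\{\|\Xi\|_{\mathrm{op}}\le2\sqrt n\}$ has probability at least $0.99$~\cite{Ver12}.

\begin{lemma}\label{LemConc}
Let $\Pi$ be the orthogonal projection onto a $D$-dimensional space of symmetric matrices. Suppose $Q:=TT^\top\preceq2I+\Lambda$, where $\Lambda\succeq0$ and $\tr\Lambda\le\delta\le p$. Then $\zeta=\|\Pi(TWT^\top)\|_F$ satisfies, for all $u>0$,
\[
\mathbb P\left(\cA\cap\left\{\zeta^2>C\,\frac{D+p\delta+(1+\delta)^2u}{n}\right\}\right)\le e^{-u}.
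\]
\end{lemma}

\begin{IEEEproof}
For an orthonormal basis $E_1,\dots,E_D$ of the space,
\[
\E\zeta^2=\frac2n\sum_a\tr(E_aQE_aQ)\le\frac2n\sum_a\big\{4+4\tr(\Lambda E_a^2)+\tr(E_a\Lambda E_a\Lambda)\big\}.
\]
The last two terms are nonnegative, so we may sum them over an orthonormal basis of all symmetric matrices. For such a basis, $\sum_aE_a^2=(p+1)I/2$ and $\sum_a\tr(E_a\Lambda E_a\Lambda)=\{(\tr\Lambda)^2+\tr\Lambda^2\}/2\le\delta^2$. Thus $\E\zeta^2\precsim(D+p\delta)/n$.

On $\cA$, the function $\Xi\mapsto\zeta$ is $4(2+\delta)/\sqrt n$-Lipschitz in Frobenius norm. The set $\cA\cap\{\zeta^2\le4\E\zeta^2\}$ has probability at least $1/2$. By Gaussian concentration, $\Xi$ is within distance $\sqrt{2u}$ of this set with probability at least $1-e^{-u}$.
\end{IEEEproof}

Let $B_\Theta=\Sigma^{1/2}\Theta\Sigma^{1/2}-I$. Then
\begin{equation}\label{EqnBasic}
2KL(q^*\|q_\Theta)=\Phi(B_\Theta),\qquad\ell_n(\Theta)-\ell_n(\Sigma^{-1})=\Phi(B_\Theta)+\langle W,B_\Theta\rangle .
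\end{equation}
For $G\in\cG$, let $T_G=\Theta_G^{1/2}\Sigma^{1/2}$. Let $\zeta_G$ be the Frobenius norm of the projection of $T_GWT_G^\top$ onto $\Theta_G^{-1/2}L(G)\Theta_G^{-1/2}$. The eigenvalues $\lambda_i$ of $T_GT_G^\top$ satisfy $\sum_i\lambda_i=p$ and $\sum_i(\lambda_i-1-\log\lambda_i)=2\Delta_G$. Since $(\lambda-2)_+\le2(\lambda-1-\log\lambda)$, Lemma~\ref{LemConc} applies to $T_G$ with $\delta_G=\min\{p,4\Delta_G\}$.

Take $u=\log(100M)$. By Lemma~\ref{LemConc} and a union bound, with probability at least $0.96$, every $G\in\cG$ satisfies
\begin{align}
|\langle W,B_\Theta\rangle|&\le\tfrac16\|B_\Theta\|_F\quad\text{for all }\Theta\in\Omega(G),\label{EqnA}\\
|\langle W,B_{\Theta_G}\rangle|&\le\gamma\|B_{\Theta_G}\|_F,\quad\text{where }\gamma=C\sqrt{u/n}\le\tfrac18,\label{EqnB}\\
\zeta_G^2&\precsim\{p+s+p\delta_G+(1+\delta_G)^2u\}/n .\label{EqnC}
\end{align}
For the first two bounds we use $T=I$ and $\delta=0$. The spaces are, respectively, the span of $I$ and $\Sigma^{1/2}L(G)\Sigma^{1/2}$, and the span of $B_{\Theta_G}$. We work on this event, and let $G_0$ attain $\Delta_\cG$.

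We first bound the separation of the selected graph crudely. By~\eqref{EqnPhi} and~\eqref{EqnA}, we have $|\langle W,B_\Theta\rangle|\le\Phi(B_\Theta)/2+1/12$ on $\Omega(\cG)$. Since $\ell_n(\That)\le\ell_n(\Theta_{G_0})$, equation~\eqref{EqnBasic} gives $\Delta_{\Ghat}\le3\Delta+1/6$. Hence $\delta_{\Ghat}\le12\Dbar+1$. By~\eqref{EqnC},~\eqref{EqnUpper} and $\Dbar^2\le p\Dbar$, the quantity $\zeta=\zeta_{\Ghat}$ satisfies $\zeta^2\le\eps/16$.

Next we bound the error of the fit on $\Ghat$. Write $\That=\Theta_{\Ghat}^{1/2}(I+A)\Theta_{\Ghat}^{1/2}$ and $h=\Delta_{\Ghat}-\Delta_\cG$. By~\eqref{EqnMoment},
\[
\cE(\That)=h+\tfrac12\Phi(A),\qquad0\ge\ell_n(\That)-\ell_n(\Theta_{\Ghat})\ge\Phi(A)-\zeta\|A\|_F .
\]
As $\zeta\le1/4$, inequality~\eqref{EqnPhi} yields $\|A\|_F\le4\zeta$. Therefore $\Phi(A)\le4\zeta^2$ and $\ell_n(\Theta_{\Ghat})\le\ell_n(\Theta_{G_0})+4\zeta^2$. If $M=1$, then $h=0$ and the proof is complete.

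Finally, suppose $M\ge2$, so that $u\le8\log M$. By~\eqref{EqnMoment} and~\eqref{EqnPhi}, we have $\|B_{\Theta_G}\|_F\le\min\{p,\,4\Delta_G+2\sqrt{\Delta_G}\}$. Combining this with~\eqref{EqnBasic} and~\eqref{EqnB} gives
\[
2h\le4\zeta^2+\gamma\big(8\Dbar+4\sqrt{\Dbar}+4h+2\sqrt h\big).
\]
Since $4\gamma h\le h/2$ and $2\gamma\sqrt h\le h/2+2\gamma^2$, we conclude that $\cE(\That)\le6\zeta^2+8\gamma(\Dbar+\sqrt{\Dbar})+2\gamma^2$. This is at most $\eps$ by~\eqref{EqnUpper}.

\section{Proof of Theorem~\ref{ThmLower}}\label{AppLower}

We prove two lemmas, and then give four families of distributions, one for each term in the bound.

\begin{lemma}\label{LemTest}
Let $\Sigma_\sigma$, for $\sigma\in\{\pm1\}^m$, and $\Sigma_0$ satisfy $KL(N(0,\Sigma_\sigma)\|N(0,\Sigma_0))\le\kappa$. Suppose that whenever $d_H(\sigma,\sigma')\ge m/4$,
\[
J:=2v_\cG\Big(\frac{\Sigma_\sigma+\Sigma_{\sigma'}}2\Big)-v_\cG(\Sigma_\sigma)-v_\cG(\Sigma_{\sigma'})>4\eps .
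\]
If a proper estimator has $\cE\le\eps$ with probability at least $9/10$ under each $\Sigma_\sigma$, then $n\ge m/(20\kappa)$.
\end{lemma}

\begin{IEEEproof}
The objective in~\eqref{EqnDual} is affine in $\Sigma$. Hence the excess divergences of any $\Theta\in\Omega(\cG)$ under $\Sigma_\sigma$ and $\Sigma_{\sigma'}$ sum to at least $J/2$. Let $\widehat\sigma$ be an index under which the estimate has excess at most $\eps$, chosen arbitrarily if there is none. For uniformly random $\sigma$, the event $d_H(\widehat\sigma,\sigma)<m/4$ has probability at least $0.9$. If the data are instead drawn from $N(0,\Sigma_0)$ independently of $\sigma$, its probability is $\pi\le\min\{1/2,e^{-m/8}\}$. The data processing inequality gives $n\kappa\ge0.9\log(1/\pi)-0.33\ge0.42\log(1/\pi)\ge m/20$.
\end{IEEEproof}

We use three elementary facts about completions.
\begin{enumerate}
\item Fix all entries outside the row and column of a vertex $z$. The best choice of the free entries in that row makes $z$ conditionally independent of its non-neighbors. Then $z$ contributes $\log\Var_\Gamma(z\mid\text{neighbors})$ to $\log\det\Gamma$.
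\item Appending independent standard normal variables does not change $v_G$, whatever edges they receive. This follows from the Hadamard--Fischer inequality. We may therefore use fewer than $p$ variables.
\item Call $\Sigma\mapsto\Sigma'$ an \emph{extension} if it appends fixed linear combinations of the variables plus independent centered Gaussian noise with a fixed law. An extension preserves midpoints and does not increase KL divergence.
\end{enumerate}

The second lemma concerns the following extension. Start from $x\sim N(0,\Sigma)$ and append $q$ variables in turn. Each is a fixed linear combination of some earlier variables, its \emph{parents}, plus independent $N(0,\eta^2)$ noise. Let $y$ be the resulting vector and $\Sigma^\eta$ its covariance matrix. Write the $j$th noise term as $r_j^\top y$, and let $R$ have rows $r_j^\top$. Let $f_i^\top x$ be the value of $y_i$ when $\eta=0$. Note that $\log\det\Sigma^\eta=\log\det\Sigma+q\log\eta^2$.

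\begin{lemma}\label{LemLimit}
Let $G$ be a graph on the coordinates of $y$, and let $w(\eta)=v_G(\Sigma^\eta)-q\log\eta^2$.

(a) If each appended variable forms a clique with its parents, then
\[
\lim_{\eta\to0}w(\eta)=\max\big\{\log\det\Gamma:\ \Gamma\succ0,\ \ f_i^\top(\Gamma-\Sigma)f_j=0\text{ whenever }i=j\text{ or }ij\in E(G)\big\}.
\]

(b) For any $G$, either $w(\eta)\to\infty$ as $\eta\to0$, or $R^\top QR\in L(G)$ for some $Q\succ0$.
\end{lemma}

\begin{IEEEproof}
(a) If $\Gamma$ is feasible, then $\Gamma^\eta$ is a completion of $\Sigma^\eta$, so $w(\eta)\ge\log\det\Gamma$. Conversely, take the optimal completion of $\Sigma^\eta$, and let $\Gamma_\eta$ be its block on $x$. By the clique condition, each $r_j^\top y$ has variance $\eta^2$ under this completion. The map $y\mapsto(x,Ry)$ has determinant one, so the Hadamard--Fischer inequality gives $w(\eta)\le\log\det\Gamma_\eta$. The matrices $\Gamma_\eta$ have a fixed diagonal and are therefore bounded. Each $y_i-f_i^\top x$ is a fixed combination of the $r_j^\top y$, so $\Gamma_\eta$ satisfies the displayed constraints up to $O(\eta)$. Every limit point satisfies them exactly, which proves the claim.

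(b) Let $T_\eta$ be the matrix of $y\mapsto(x,Ry/\eta)$, and write the optimal precision matrix as $T_\eta^\top A_\eta T_\eta\in L(G)$. Up to an additive constant, $w(\eta)$ equals $\tr((\Sigma\oplus I)A_\eta)-\log\det A_\eta$. If this is bounded above along a sequence $\eta\to0$, then $A_\eta\to A\succ0$ along a subsequence. Hence $\eta^2T_\eta^\top A_\eta T_\eta\to R^\top QR$, where $Q\succ0$ is the lower right block of $A$. The space $L(G)$ is closed.
\end{IEEEproof}

Below, $p\ge400$, and $j=d_H(\sigma,\sigma')\ge m/4$.

\subsection{The term $s/\eps$}

Let $G$ have $m=s$ edges, taking a cycle if $s=p$. Let $A_\sigma$ be its adjacency matrix with signs $\sigma$. Put $\Sigma_\sigma=(I+\theta A_\sigma)^{-1}$ and $\Sigma_0=I$, where $\theta^2=C_1\eps/s$. These models are correctly specified. For small $\eps_0$ we have $\|\theta A_\sigma\|_F\le1/2$, so $\kappa\precsim s\theta^2$. Also $v_G\ge\log\det$, with equality at each $\Sigma_\sigma$. Strong concavity of $\log\det$ on matrices with spectrum in $[2/3,2]$ gives $J\succsim\|\Sigma_\sigma-\Sigma_{\sigma'}\|_F^2\succsim j\theta^2$. This exceeds $4\eps$ if $C_1$ is a large enough constant. Lemma~\ref{LemTest} gives $n\succsim s/\eps$.

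\subsection{The term $\min\{\Delta,1\}\log M/\eps^2$}

Let $\Delta_1=\min\{\Delta,1\}$. We may assume $M\ge2$ and $\Delta_1\ge40\eps$, since otherwise this term is at most $40s/\eps$. Set
\[
m=\min\{\lfloor\log_2M\rfloor,\lfloor p/3\rfloor\}\succsim\log M,\qquad\rho^2=\frac{\Delta_1}{8m},\qquad\gamma=\frac{40\eps}{\Delta_1}.
\]
Take $m$ independent triples $(Y_a,P_{a,+},P_{a,-})$ with unit variances, independent $P_{a,+}$ and $P_{a,-}$, and $\Cov(Y_a,P_{a,\pm})=\rho(1\pm\gamma\sigma_a)$. The $2^m$ candidates join each $Y_a$ to exactly one of $P_{a,+}$ and $P_{a,-}$. Then $2\Delta_\cG\le-m\log(1-4\rho^2)\le\Delta_1$, and
\[
J=2j\big\{\log(1-\rho^2)-\log(1-\rho^2(1+\gamma)^2)\big\}\ge4j\rho^2\gamma\ge5\eps .
\]
Letting $\Sigma_0$ correspond to $\gamma=0$ gives $\kappa\precsim m\rho^2\gamma^2$. Hence $n\succsim\Delta_1\log M/\eps^2$.

If $\Delta<12$, the first two families prove the theorem. From now on let $\Delta\ge12$, and put $N=\lfloor\min\{\Delta,p/20\}\rfloor$. Then $N\ge12$ and $N\succsim\Dbar$.

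\subsection{The term $p\Dbar/\eps$}

Let $m=\lfloor p/20\rfloor$ and $\theta^2=60\eps/(mN)\le1/(mN)$. Take $Y,U,Z_1,\dots,Z_N$ as in the Example, and add
\[
V_a=\sigma_a\theta(Y-U)+\sqrt{1-2\theta^2}\,\xi'_a,\qquad1\le a\le m,
\]
with independent standard normal $\xi_a'$. Let $G=K_{2,N+m}$ join every $Z_i$ and $V_a$ to $Y$ and $U$. Letting $\Sigma_0$ correspond to $\theta=0$, we get $\kappa=-\frac m2\log(1-2\theta^2)\le2m\theta^2$.

Define
\[
F(k)=\max_{-1/2<t<1-2\theta^2}\Big\{\log(1-t^2)+Ng(t)+k\log\Big(1-\frac{2\theta^2}{1-t}\Big)\Big\},
\]
interpreted as a supremum when $k=0$. By the first fact above, $v_G(\Sigma_\sigma)=F(m)-N\log2$. At the midpoint of $\Sigma_\sigma$ and $\Sigma_{\sigma'}$, exactly $j$ of the $V_a$ are uncorrelated with $(Y,U)$, so the value there is at least $F(m-j)-N\log2$.

Let $t=1-u$ attain $F(m)$. Stationarity and~\eqref{EqnG} give
\[
\frac N6\le Ng'(t)=\frac{2t}{1-t^2}+\frac{2m\theta^2}{u(u-2\theta^2)}\le\frac1u+\frac{2/N}{u(u-2\theta^2)} .
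\]
If $u>12/N$, the right side is less than $N/12+N/60$, a contradiction. Thus $u\le12/N$. Using the same $t$ in $F(m-j)$ gives
\[
J\ge\frac{4j\theta^2}{u}\ge\frac{mN\theta^2}{12}=5\eps .
\]
Moreover, $2\Delta_G=F(m)-m\log(1-2\theta^2)\le N\log\frac32+4/N\le N/2$. Lemma~\ref{LemTest} gives $n\ge1/(40\theta^2)\succsim p\Dbar/\eps$.

To reduce the degree, attach to each of $Y$ and $U$ a path of $N+m$ \emph{copies}, each equal to its predecessor plus $N(0,\eta^2)$ noise. Join the $i$th variable in the list $Z_1,\dots,Z_N,V_1,\dots,V_m$ to the $i$th copy on each path, instead of to $Y$ and $U$. The new graph is planar, has maximum degree three, and has at most $p$ vertices and edges. The constraints in Lemma~\ref{LemLimit}(a) are exactly those of $K_{2,N+m}$. Only finitely many covariance matrices are involved, so $J>4\eps$ and $\Delta_G\le\Delta$ remain true for small $\eta$.

\subsection{The term $\Dbar^2\log M/\eps^2$}\label{AppFour}

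Assume $M\ge2$, and set $m=\min\{\lfloor\log_2M\rfloor,\lfloor\sqrt s/20\rfloor\}\succsim\log M$ and $\gamma=2000\eps/N\le1$. Let $U$ and the $2m$ predictors $P_{a,\pm}$ be independent standard normal variables. With independent standard normal noise variables, put
\[
Y=\beta^\top P+\sqrt{1-\|\beta\|_2^2}\,\xi_0,\qquad\beta_{a,\pm}=\frac{1\pm\gamma\sigma_a}{4\sqrt m},\qquad Z_i=\frac{Y+U}2+\frac{\xi_i}{\sqrt2}\quad(1\le i\le N).
\]
Here $\|\beta\|_2^2=(1+\gamma^2)/8\le1/4$. Letting $\Sigma_0$ correspond to $\gamma=0$ gives $\kappa=-\frac12\log(1-\gamma^2/7)\le\gamma^2$.

For a set $S$ of at most $m$ predictors, let $G_S$ consist of a clique on $(Y,P)$, the edges from $U$ to $S$, and the edges from each $Z_i$ to $Y$ and $U$. The candidates are the $2^m$ graphs $G_{S(\sigma)}$, where $S(\sigma)=\{P_{a,\sigma_a}:a\le m\}$. They have at most $p$ vertices and $4m^2+2N\le s$ edges.

Let $\nu_S=\Var(Y\mid P_S)=1-\|\beta_S\|_2^2\in[3/4,1]$. In a completion with $\Gamma(Y,U)=t$, we have $\Var_\Gamma(U\mid Y,P_S)=1-t^2/\nu_S$. Fixing $t$ and eliminating first the $Z_i$ and then $U$, we obtain
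\begin{equation}\label{EqnValue}
v_{G_S}=\log(1-\|\beta\|_2^2)-N\log2+\Psi(\nu_S),\qquad\Psi(\nu)=\max_z\big\{\log(1-z^2)+Ng(z\sqrt\nu)\big\}.
\end{equation}
In particular, $2\Delta_{G_S}=\Psi(\nu_S)\le N/2$. The maximizer satisfies $2z/(1-z^2)\ge N\sqrt\nu/6>4/3$, so $z>1/2$. Using this $z$ in $\Psi(\nu')$ gives
\begin{equation}\label{EqnSlope}
\Psi(\nu')-\Psi(\nu)\ge\frac N{24}(\nu'-\nu),\qquad\tfrac34\le\nu\le\nu'\le1 .
\end{equation}

Formula~\eqref{EqnValue} also holds at the midpoint of $\Sigma_\sigma$ and $\Sigma_{\sigma'}$, with $\beta$ replaced by the average $\bar\beta$ of the two coefficient vectors. We have $\|\bar\beta\|_2\le\|\beta\|_2$ and, for every $|S|\le m$,
\[
\|\bar\beta_S\|_2^2\le\frac{(m-j)(1+\gamma)^2+j}{16m}\le\frac{(1+\gamma)^2}{16}-\frac\gamma{32}=\|\beta_{S(\sigma)}\|_2^2-\frac{\gamma}{32}.
\]
By~\eqref{EqnSlope}, it follows that
\begin{equation}\label{EqnGap}
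2\min_{|S|\le m}v_{G_S}\Big(\frac{\Sigma_\sigma+\Sigma_{\sigma'}}2\Big)-v_{G_{S(\sigma)}}(\Sigma_\sigma)-v_{G_{S(\sigma')}}(\Sigma_{\sigma'})\ge\frac{N\gamma}{384}>5\eps .
\end{equation}
Lemma~\ref{LemTest} now gives $n\ge m/(20\gamma^2)\succsim mN^2/\eps^2$.

It remains to make the graphs planar with bounded degree when $s=p$. We replace the clique by a triangular grid. Such grids were used by Colin de Verdi\`ere~\cite{CdV98} to produce planar matrices with large kernels. List $Y,P_{1,+},P_{1,-},\dots,P_{m,+},P_{m,-}$ as $Y_{1,1},\dots,Y_{k,k}$, where $k=2m+1$. For $i<l$, append
\[
Y_{i,l}=Y_{i,l-1}+Y_{i+1,l}+N(0,\eta^2),
\]
and join these three variables in a triangle. When $\eta=0$, the variable $Y_{i,l}$ is a combination of $Y_{i,i},\dots,Y_{l,l}$ whose first and last coefficients are one. By induction on $l-i$, the variances of these combinations determine the entire covariance matrix of $(Y,P)$.

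Draw the grid above its bottom row, and continue that row to the left of $Y$ by a path of $N$ copies of $Y$. On a parallel line below, draw a path consisting of $U$ and $N+m-1$ copies of $U$. Place the $Z_i$ between the two lines, and join $Z_i$ to the $i$th vertex from the left on each line. Call the last $m$ vertices of the lower path $U_1,\dots,U_m$, and call the graph so far $H$. Let $H_\sigma$ be $H$ together with the edges $U_aP_{a,\sigma_a}$.

Each $H_\sigma$ is planar with maximum degree at most six. It has at most $7m^2+3N\le p/3$ vertices, and hence at most $p$ edges. Its constraints in Lemma~\ref{LemLimit}(a) are those of $G_{S(\sigma)}$. For small $\eta$, we therefore still have $J>4\eps$ and $\Delta_\cG\le\Delta$. Taking the largest of the four lower bounds proves the theorem.

\section{Proof of Theorem~\ref{ThmClass}}

\subsection{The upper bound}

For $n\ge k+u$, the sample covariance of a $k$-dimensional standard Gaussian is within $C\sqrt{(k+u)/n}$ of the identity in operator norm, with probability at least $1-2e^{-u}$~\cite{Ver12}. By a union bound, with probability at least $9/10$, all sets $S$ of size $k$ satisfy
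\[
(1-\gamma)\Sigma_{SS}\preceq\Shat_{SS}\preceq(1+\gamma)\Sigma_{SS},\qquad\gamma=C\sqrt{k\log(ep/k)/n}\le\tfrac12 .
\]
A graph of treewidth less than $k$ has a chordal supergraph whose cliques have size at most $k$. A positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its cliques~\cite{AglEtal88}. Hence $|\tr((\Shat-\Sigma)\Theta)|\le\gamma\tr(\Sigma\Theta)$ on $\Omega(\cG)$. Let $G_0$ attain $\Delta_\cG$. Since $\tr(\Shat\That)=\tr(\Sigma\Theta_{G_0})=p$, we get
\[
2\cE(\That)\le\tr((\Sigma-\Shat)\That)+\tr((\Shat-\Sigma)\Theta_{G_0})\le\frac{\gamma p}{1-\gamma}+\gamma p\le3\gamma p\le2\eps .
\]

\subsection{The lower bound}

The estimator may now use any graph of degree at most $d$. In particular, it could defeat the construction above by adding the edge $YU$. The next lemma prevents this, by appending variables that use up all the degree we do not want to leave free.

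\begin{lemma}\label{LemForce}
Let $H$ be a graph on $k$ vertices, and let $b_z$ be integers with $\deg_H(z)\le b_z\le6$. Let $\cH$ be the class of graphs that contain $H$ and have degree at most $b_z$ at each vertex $z$. Fix $d\ge37$, $\alpha>0$, and a finite set of positive definite $k\times k$ matrices. There exist an extension $\Sigma\mapsto\Sigma'$ to at most $4(d+1)k$ variables, a number $a$, and a graph $G'\in\cD_d$ for each $G\in\cH$, such that every $\Sigma$ in the finite set satisfies
\[
v_{\cD_d}(\Sigma')\ge a+v_\cH(\Sigma)-\alpha,\qquad v_{G'}(\Sigma')\le a+v_G(\Sigma)+\alpha .
\]
The graph $G'$ is obtained from $G$ by erecting a triangle on each edge of $H$, and then attaching cliques of size at most $d+1$ at single vertices.
\end{lemma}

\begin{IEEEproof}
We compose two extensions, each with error at most $\alpha/2$. There are finitely many graphs and matrices, so all limits below are uniform over them.

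\emph{Step 1: Forcing the edges of $H$.} For each edge $e=ij$ of $H$, append $o_e=x_i+x_j+N(0,\eta^2)$. Give each old vertex the degree bound $b'_z=b_z+\deg_H(z)\le12$, and give each $o_e$ the bound $2$. Let $\cH'$ be the class of all graphs obeying these bounds. There are at most $4k$ vertices.

Suppose $R^\top QR$ is supported on a graph in $\cH'$, with $Q\succ0$. Its row indexed by $o_e$ is $\sum_fQ_{ef}r_f^\top$, and has at most three nonzero entries. Each nonzero $Q_{ef}$ gives a nonzero entry at $o_f$, and $Q_{ee}>0$. If exactly two of the $Q_{ef}$ were nonzero, there would be at least two further nonzero entries at old vertices. If exactly three were nonzero, there would be at least one, because the incidence vectors of three distinct edges are linearly independent. Hence $Q$ is diagonal, and the graph contains every triangle $\{o_e,i,j\}$.

By Lemma~\ref{LemLimit}(b), every graph in $\cH'$ that lacks one of these triangles has $w(\eta)\to\infty$. The remaining graphs are exactly the members $G$ of $\cH$ with the triangles added. For them, Lemma~\ref{LemLimit}(a) gives $w(\eta)\to v_G(\Sigma)$. Fix a sufficiently small $\eta$.

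\emph{Step 2: Making the degree bounds equal.} Now let $x$ and $\Sigma$ denote the output of Step~1. Give each vertex $z$ a set of $k_z=d-b'_z\ge25$ new variables, its \emph{shares}. The first $k_z-1$ are independent standard normal. The last is chosen so that the shares sum to $\lambda x_z+N(0,\eta^2)$, where $\lambda>0$. We apply Lemma~\ref{LemLimit}, regarding only the last shares as appended variables.

The vector $r_z$ equals $-\lambda$ at $z$ and $1$ at each share of $z$. These supports are disjoint, so the corresponding diagonal blocks of $R^\top QR$ are $Q_{zz}r_zr_z^\top$. By Lemma~\ref{LemLimit}(b), for fixed $\lambda$ and small $\eta$ we need only consider graphs $G^+\in\cD_d$ in which each $z$ forms a clique with its shares. Every vertex of that clique then has at most $b'_z\le12$ neighbors outside it. In particular, the subgraph $G$ induced on the old vertices lies in $\cH'$. Conversely, attaching the cliques to any $G\in\cH'$ gives a graph in $\cD_d$.

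Let $w_\lambda$ be the limit given by Lemma~\ref{LemLimit}(a) for $G^+$. The Hadamard--Fischer inequality gives $w_\lambda\le v_G(\Sigma)$. We claim that $w_\lambda\to v_G(\Sigma)$ as $\lambda\to0$, so that additional edges at the shares are useless.

Let $\Gamma$ be the optimal completion of $\Sigma$ on $G$. Consider a pair $y,z$ of distinct old vertices that are not adjacent. Since there are at least $25$ shares, we can choose a share $z'$ of $z$ not adjacent to $y$, and then a share $y'$ of $y$ adjacent to neither $z$ nor $z'$. With $\mathbf e$ denoting coordinate vectors, set
\[
A=\sum_{\{y,z\}}\big(\Gamma(y,z)-\Sigma(y,z)\big)\big\{(\mathbf e_y+\lambda\mathbf e_{y'})(\mathbf e_z+\lambda\mathbf e_{z'})^\top+(\mathbf e_z+\lambda\mathbf e_{z'})(\mathbf e_y+\lambda\mathbf e_{y'})^\top\big\},
\]
where the sum is over all such pairs and the chosen shares depend on the pair. The matrix $A$ vanishes on the diagonal and on the edges of $G^+$, and $RA=0$. Let $A_0$ be its restriction to the variables other than the last shares. The identity $RA=0$ and symmetry imply that $A(i,l)=f_i^\top A_0f_l$ for all $i,l$. Therefore
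\[
(\Sigma\oplus I)+A_0=(\Gamma\oplus I)+O(\lambda)
\]
is feasible in Lemma~\ref{LemLimit}(a) for small $\lambda$, which proves the claim. Choosing $\lambda$ and then $\eta$ sufficiently small completes the proof.
\end{IEEEproof}

Now take the planar construction of Appendix~\ref{AppFour}, with
\[
N=\Big\lfloor\frac p{24(d+1)}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac\tau6\Big\rfloor,\ \Big\lfloor\sqrt{\frac p{56(d+1)}}\Big\rfloor\Big\}.
\]
For $p\ge p_d$ we have $N\ge12$ and $m\ge1$, which is all that~\eqref{EqnGap} requires. Also $4(d+1)(7m^2+3N)\le p$. Put $b_z=\deg_H(z)+1$ at the predictors and at $U_1,\dots,U_m$, and $b_z=\deg_H(z)$ elsewhere. Then $b_z\le6$.

A graph in $\cH$ consists of $H$ and a matching on these $3m$ vertices. In Lemma~\ref{LemLimit}(a), an edge between two predictors or between two of the $U_a$ adds no constraint. The limiting value is therefore $v_{G_S}$, where $S$ is the set of predictors matched to some $U_a$, so $|S|\le m$. By~\eqref{EqnGap}, for small $\eta$,
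\[
2v_\cH\Big(\frac{\Sigma^\eta_\sigma+\Sigma^\eta_{\sigma'}}2\Big)-v_{H_\sigma}(\Sigma_\sigma^\eta)-v_{H_{\sigma'}}(\Sigma_{\sigma'}^\eta)>5\eps .
\]
Apply Lemma~\ref{LemForce} to the matrices $\Sigma_\sigma^\eta$ and their midpoints, with $\alpha=\eps/4$.

We check that $H_\sigma'\in\cG$. Deleting the bottom row of the grid from $H_\sigma$ leaves a grid of treewidth at most $4m-2$ and a subdivided ladder with a pendant path, of treewidth two. Thus $H_\sigma$ has treewidth at most $6m$, and $H'_\sigma$ has treewidth at most $\max\{6m,d\}\le\tau$. Every block of $H'_\sigma$ is planar or has at most $d+1$ vertices, so there is no $K_{d+2}$ minor.

Since $v_{\cD_d}\le v_\cG\le v_{H'_\sigma}$, we obtain $J>5\eps-4\alpha=4\eps$. Lemma~\ref{LemTest} gives $n\succsim mN^2/\eps^2$, as required.

\section{Proof of Corollary~\ref{CorClass}}

Part (a) is Theorem~\ref{ThmClass} with $k=\lfloor\tau\rfloor+1$. The lower bounds in (b) and (c) follow by taking $\tau=p$. The upper bound in (b) holds because a graph with no $K_h$ minor has treewidth at most $h^{3/2}\sqrt p$~\cite{AloEtal90}. The upper bound in (c) is the case $k=p$. For (d), combine that case with Theorem~\ref{ThmUpper}. For the matching lower bound, apply Theorem~\ref{ThmLower} with $s=\binom p2$, $\Delta=\infty$, and list size $\min\{M,\lfloor e^{\sqrt s}\rfloor\}$.

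\section{Proof of Theorem~\ref{ThmMix}}

We may assume $D:=p+s\le p^2$. Let $\Stil$ be the sample covariance of the first $2p+2$ observations. The mean of the inverse Wishart distribution gives $\E\tr(\Sigma\Stil^{-1})=2p$. For $G\in\cG$, let $\Ttil_G$ be the maximum likelihood fit to $\Stil$ on $G$, and equip $L(G)$ with the Euclidean norm $\|A\|_G=\|\Ttil_G^{-1/2}A\Ttil_G^{-1/2}\|_F$.

Set $\gamma=\eps/(4p^2)$ and $h=\gamma/\sqrt D$. In each $L(G)$, take a cubic lattice of mesh $h$. Give the point with integer coordinates $(k_a)$ the weight $M^{-1}\prod_a\frac13(1+|k_a|)^{-2}$. These weights sum to at most one. Discard the points that are not positive definite, and normalize to obtain a prior $\pi$.

Let $n'$ be the number of remaining observations. Let $\widehat q$ be the average of the Bayes predictive densities after $0,1,\dots,n'$ of them. Convexity and the chain rule give, for every $\Theta$ in the support of $\pi$,
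\begin{equation}\label{EqnMix}
\E\big[KL(q^*\|\widehat q)\mid\Stil\big]\le\frac{KL\big((q^*)^{\otimes(n'+1)}\,\big\|\,\sum_{\Theta'}\pi(\Theta')q_{\Theta'}^{\otimes(n'+1)}\big)}{n'+1}\le KL(q^*\|q_\Theta)+\frac{\log(1/\pi(\Theta))}{n'+1}.
\end{equation}

Let $G$ attain $\Delta_\cG$, and let $\Theta$ be a lattice point in $L(G)$ nearest to $\Theta_G+\gamma\Ttil_G$. Then $\Theta_G\preceq\Theta\preceq\Theta_G+2\gamma\Ttil_G$. Using $\Sigma\preceq\tr(\Sigma\Stil^{-1})\Stil$ and $\tr(\Stil\Ttil_G)=p$, we get
\[
\E\,KL(q^*\|q_\Theta)\le\Delta_\cG+\gamma\,\E\tr(\Sigma\Ttil_G)\le\Delta_\cG+2\gamma p^2=\Delta_\cG+\eps/2 .
\]
Applying~\eqref{EqnMoment} to $\Stil$ gives $\|\Theta\|_G\le\tr(\Ttil_G^{-1}\Theta)\le\tr(\Stil\Theta_G)+2\gamma p$, whose mean is at most $2p$. By Jensen's inequality,
\[
\E\log\frac1{\pi(\Theta)}\le\log M+D\log\big(3(1+2p/h)^2\big)\precsim\log M+D\log(p/\eps).
\]
Taking expectations in~\eqref{EqnMix} proves the theorem.

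\end{document}
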